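# A Short Proof that Experimental Data Cannot Validate Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomised trial can reveal that an observational estimate of a treatment effect is biased. Fawkes et al. (2025) showed that, without further assumptions, it cannot certify that the bias is small: a test of this claim never has power above its level. We give a short, self-contained proof of their theorem. Cut the covariate space into $k$ equally likely slabs. Any null distribution violates the bias bounds in some slab, and copying it into that slab turns the true distribution into a null one. A sample of size $n$ is affected with probability at most $n/k$, and $k$ is arbitrary. No treatment effect has to be computed, and no impossibility theorem is invoked.

## 1 INTRODUCTION

Randomised trials identify treatment effects, but they tend to be small. Observational studies are often large, but unmeasured confounding can bias them. It is therefore natural to use a trial to check an observational study, by correcting its estimates (Kallus et al., 2018), testing them (Hussain et al., 2023), or bounding the strength of confounding from below (De Bartolomeis et al., 2024).

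Fawkes et al. (2025) identified a limit to such checks. Their main result, Theorem 3.4, says that no valid test has non-trivial power to confirm that the bias of a conditional effect estimate stays within a given band. Their proof mixes an extreme distribution into the true one, balances the mixture weight against the size of the perturbed region, and computes the limiting conditional mean of a pseudo-outcome. It then appeals to a theorem of Romano (2004).

Here we show that these steps can be dropped. A violation of the band is a local property, so it survives when we copy a small piece of one distribution into another. Our contributions are:

- A proof of the theorem from the pigeonhole principle and a union bound, for every band with a non-empty null hypothesis.
- Short deductions of the two consequences that Fawkes et al. draw from it, for falsification tests and for sensitivity models.

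## 2 BACKGROUND AND NOTATION

### 2.1 Notation

A unit consists of covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$ and an outcome $Y$. Here $\mathcal X\subseteq\mathbb R^d$ is any Borel set of positive Lebesgue measure, bounded or not. All functions are measurable.

Fix $M>0$ and a propensity score $\pi:\mathcal X\to[0,1]$. An experimental distribution $P\in\mathcal E_{M,\pi}$ is specified by:

- a covariate law $P_X$ with a Lebesgue density;
- the assignment rule $T\mid X\sim\mathrm{Ber}(\pi(X))$;
- an outcome kernel $P(\cdot\mid x,t)$ on $[-M,M]$.

Since treatment is randomised, the conditional average treatment effect (CATE) is

$$\tau_P(x)=\int y\,P(dy\mid x,1)-\int y\,P(dy\mid x,0).$$

Under overlap, the law of a unit determines $\tau_P$ at $P_X$-almost every $x$.

### 2.2 Objectives and Assumptions

The observational study supplies an estimate $\hat\omega_o$ of the CATE, which is held fixed. We ask whether the correction $\hat\Delta_P=\tau_P-\hat\omega_o$ lies between two given functions $\underline f,\bar f:\mathcal X\to\mathbb R$. It fails to do so on the **violation set**

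$$V_P=\{x\in\mathcal X:\ \hat\Delta_P(x)\notin[\underline f(x),\bar f(x)]\}.$$

Whether $x\in V_P$ depends on $P$ only through its outcome kernel at $x$.

**Definition 2.1.** The correction $\hat\Delta_P$ is **controlled** by $\underline f,\bar f$ if $P_o(V_P)=0$, where $P_o$ is the observational covariate law.

This is the definition of Fawkes et al. It can be read in two ways as $P$ varies, and all our results hold under both:

- **(F) Fixed population.** $P_o=\mu$ for every $P$, where $\mu$ is an arbitrary probability measure on $\mathcal X$.
- **(S) Shared population.** $P_o=P_X$, so violations are measured under the distribution being tested.

### 2.3 Related work on impossible inference

Bahadur and Savage (1956) showed that the mean of an unrestricted distribution cannot be tested. Romano (2004) gave a general sufficient condition for such results, namely that the null is dense in total variation, and Bertanha and Moreira (2020) unify this literature. Donoho (1988) studied functionals that admit lower but not upper confidence bounds.

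The arguments closest to ours alter a distribution only on a rare set of covariates. Lei and Wasserman (2014, Lemma 1) and Vovk (2012) use this device for conditional predictive coverage, and Kamat (2018) uses it for regression discontinuity designs. Partitions into equally likely cells are also standard, and appear for example in the impossibility proof of Tao et al. (2026). We claim neither device as new. The simplification here comes from letting the pigeonhole principle select the rare set, and letting an arbitrary null distribution supply the alteration. The only earlier proof of the theorem that we know of is the original one.

## 3 THE HARDNESS OF VALIDATION

### 3.1 Setting Up the Testing Problem

A randomised test $\psi_n(\mathcal D,U)\in\{0,1\}$ is a function of a dataset $\mathcal D$ of $n$ units and an independent uniform variable $U$. The value $1$ means rejection. We write $\mathbb P_P$ for probabilities when $\mathcal D\sim P^n$. A test has **level** $\alpha$ if it rejects with probability at most $\alpha$ under every distribution in its null.

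**Definition 3.1.** Let

$$\mathcal P=\{P\in\mathcal E_{M,\pi}:P_o(V_P)=0\},\qquad \mathcal Q=\{Q\in\mathcal E_{M,\pi}:Q_o(V_Q)>0\}.$$

An **equivalence test** has null $\mathcal Q$ and alternative $\mathcal P$. A **falsification test** has null $\mathcal P$ and alternative $\mathcal Q$. The band is **non-vacuous** if $\mathcal Q\neq\emptyset$.

Vacuous bands must be excluded, because with an empty null the test that always rejects has every level. Fawkes et al. exclude them at the start of their proof. Appendix B.1 checks that the two conditions agree.

### 3.2 Limits on Testing

**Theorem 3.2** (Fawkes et al., 2025, Theorem 3.4). *For any non-vacuous band, any $n$ and any equivalence test $\psi_n$ of level $\alpha$,*

$$\mathbb P_P(\psi_n=1)\le\alpha$$

*for every $P\in\mathcal E_{M,\pi}$, and in particular for every alternative $P\in\mathcal P$.*

The proof is in Appendix A. Its idea is that however finely we slice the covariate space, a null distribution must violate the band in some slice. We copy that slice into $P$. The result belongs to the null, yet the trial is unlikely to recruit anyone from the slice that changed.

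Swapping acceptance and rejection gives a limit on falsification.

**Corollary 3.3** (Fawkes et al., 2025, Corollary 3.5). *If $\mathcal P$ and $\mathcal Q$ are non-empty, every falsification test of level $\alpha$ satisfies $\inf_{Q\in\mathcal Q}\mathbb P_Q(\psi_n=1)\le\alpha$.*

### 3.3 Consequences for Sensitivity Models

A **sensitivity model** is a family of bands $[\underline f_\gamma,\bar f_\gamma]\subseteq[-M,M]$, indexed by $\gamma\in[\Gamma_0,\Gamma_1]$, which are nested and grow with $\gamma$. Let $\Gamma(P)$ be the infimum of those $\gamma$ whose band controls $\hat\Delta_P$, or $\Gamma_1$ if there are none. Upper confidence bounds on $\Gamma(P)$ are then uninformative.

**Theorem 3.4** (Fawkes et al., 2025, Theorem 3.8). *Suppose $\bar C(\mathcal D)\in[\Gamma_0,\Gamma_1]$ satisfies $\mathbb P_P(\Gamma(P)\le\bar C)\ge1-\alpha$ for all $P\in\mathcal E_{M,\pi}$. Then $\mathbb P_P(\bar C=\Gamma_1)\ge1-\alpha$ for all such $P$.*

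## 4 CONCLUSION

The hardness of validation follows from two facts: a violation in one thin slab is enough to place a distribution in the null, and a finite sample usually misses a sufficiently thin slab. To make validation possible, one must remove at least one of them. Smoothness assumptions, such as the Gaussian process model of Fawkes et al., do so by tying the effect in each slab to the effect nearby.

## A Proofs of the Hardness Results

**Theorem 3.2.** *For a non-vacuous band, every equivalence test of level $\alpha$ satisfies $\mathbb P_P(\psi_n=1)\le\alpha$ for all $P\in\mathcal E_{M,\pi}$.*

*Proof.* Fix $P$, any $Q\in\mathcal Q$, and an integer $k\ge1$. Under $P$, the first coordinate of $X$ has a continuous distribution function, so its quantiles partition $\mathcal X$ into $k$ slabs of probability $1/k$ each. Since $Q_o(V_Q)>0$, some slab $A$ has $Q_o(A\cap V_Q)>0$.

Define $R$ by drawing a unit from $P$ and, if $X\in A$, redrawing it from $Q$:

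- under (F), redraw only $Y$, from $Q(\cdot\mid X,T)$;
- under (S), redraw the whole unit, from $Q(\cdot\mid X\in A)$.

Then $R$ has a covariate density and propensity score $\pi$, and its outcome kernel is that of $Q$ on $A$ and that of $P$ elsewhere. Hence $R\in\mathcal E_{M,\pi}$ and $V_R\supseteq A\cap V_Q$. On $A$, the law $R_o$ equals $Q_o$ under (F) and is a positive multiple of it under (S). So $R_o(V_R)>0$, that is, $R\in\mathcal Q$.

Applied independently to each unit, the redrawing turns a sample from $P^n$ into a sample from $R^n$. It changes nothing unless one of the $n$ covariates lies in $A$, which has probability at most $n/k$. Running the test on both samples with the same $U$ gives

$$\mathbb P_P(\psi_n=1)\le\mathbb P_R(\psi_n=1)+\frac nk\le\alpha+\frac nk .$$

Let $k\to\infty$. $\square$

**Corollary 3.3.** *If $\mathcal P$ and $\mathcal Q$ are non-empty, every falsification test of level $\alpha$ satisfies $\inf_{Q\in\mathcal Q}\mathbb P_Q(\psi_n=1)\le\alpha$.*

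*Proof.* Call the infimum $\beta$. Then $1-\psi_n$ is an equivalence test of level $1-\beta$. For any $P\in\mathcal P$, Theorem 3.2 gives $\beta\le\mathbb P_P(\psi_n=1)$, and the right side is at most $\alpha$. $\square$

**Theorem 3.4.** *If $\bar C\in[\Gamma_0,\Gamma_1]$ satisfies $\mathbb P_P(\Gamma(P)\le\bar C)\ge1-\alpha$ for all $P\in\mathcal E_{M,\pi}$, then $\mathbb P_P(\bar C=\Gamma_1)\ge1-\alpha$ for all such $P$.*

*Proof.* Fix $\gamma\in[\Gamma_0,\Gamma_1)$. Its band has width at most $2M$, so it is non-vacuous (Appendix B.1). If this band does not control $\hat\Delta_Q$, then $\Gamma(Q)\ge\gamma$ by nesting, and so $\mathbb P_Q(\bar C<\gamma)\le\alpha$. Thus $\mathbf 1\{\bar C<\gamma\}$ is an equivalence test of level $\alpha$. Theorem 3.2 gives $\mathbb P_P(\bar C<\gamma)\le\alpha$ for every $P$. Let $\gamma\uparrow\Gamma_1$. $\square$

## B Relation to the Original Argument

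The proof of Theorem 3.2 uses nothing from this appendix.

### B.1 Non-vacuous Bands

Fawkes et al. call a band non-vacuous when the set

$$W=\{x:\ \hat\omega_o(x)+\bar f(x)<2M\ \text{ or }\ \hat\omega_o(x)+\underline f(x)>-2M\}$$

has positive measure. Taking the measure to be $\mu$ under (F) and Lebesgue measure under (S), this is equivalent to $\mathcal Q\ne\emptyset$.

Indeed, $|\tau_P|\le2M$ gives $V_P\subseteq W$ for every $P$, so $\mathcal Q$ is empty if $W$ has measure zero. Conversely, take a covariate density that is positive throughout $\mathcal X$. Set $Y=M(2T-1)$ where the first inequality holds, and $Y=-M(2T-1)$ elsewhere. This distribution has violation set $W$, so it lies in $\mathcal Q$ if $W$ has positive measure.

In particular, a band whose width is everywhere less than $4M$ has $W=\mathcal X$ and is non-vacuous.

### B.2 Steps That Are No Longer Needed

The original proof has four steps:

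1. Choose a side of the band, and a subset of $W$ with $P$-probability in $(0,1/m^2]$.
2. Build a distribution with extreme CATE on that subset, and mix it into $P$ with weight $1/m$.
3. Use Bayes' rule to compute the mean of the inverse propensity weighted pseudo-outcome on the subset, and take $m\to\infty$ to argue that the mixture eventually leaves the band.
4. Apply the total variation criterion of Romano (2004).

Step 3 is needed because mixing averages the new effect with the old one. Replacing the outcome kernel preserves the violation exactly, so that computation and the two competing rates disappear. Borrowing the kernel from an arbitrary $Q\in\mathcal Q$ removes the choice of side and the extreme distribution, and the union bound replaces Step 4. Finally, Step 1 requires $P_X(W)>0$. Our slabs cover all of $\mathcal X$, so the same proof also handles alternatives that put no mass on $W$.
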